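\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\renewcommand{\Re}{\operatorname{Re}}

\title{A Stability Boundary and a Safe Offset for\\
Structure-aware Learning of Threshold Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Structure-Aware Learning (SAL) algorithm of Roy, Borkar, Karandikar and
Chaporkar evaluates an admission threshold $T$ with a tabular, on-policy critic
that subtracts the value of a reference state. We ask for which loads and
thresholds this critic converges. Let the load be $\rho$, let the step sizes be
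of order $n^{-\alpha}$, and let the reference state be the empty queue. We prove
that the critic converges almost surely if $\rho^{(1-\alpha)T}\le 2$, and that it
diverges almost surely from every initial value if
$\rho^{(1-\alpha)(T-1)}\ge 256$. As $\alpha\to1$ and $T\to\infty$, the transition
becomes sharp and occurs when $\rho^{(1-\alpha)T}$ crosses a universal constant.
No other reference state is safe for all loads and step sizes. In contrast,
subtracting the mean of the values at the two ends, $0$ and $T$, gives
convergence for every load, threshold and admissible exponent. No other
weighting of the two ends has this property.
\end{abstract}

\section{Introduction}
In an average reward Markov Decision Process (MDP), the value function is
determined only up to an additive constant. The Relative Value Iteration
Algorithm (RVIA) fixes the constant by subtracting the value of a reference state
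in each update \cite{puterman}. Many Reinforcement Learning (RL) schemes inherit
this device. We call the subtracted quantity the \emph{offset}.

One such scheme is the Structure-Aware Learning (SAL) algorithm of Roy, Borkar,
Karandikar and Chaporkar \cite{sal}, later extended to several thresholds
\cite{salmut}. SAL learns the admission threshold of a queue on two timescales.
A critic evaluates the current threshold by a sampled RVIA, with step sizes $g$
indexed by the number of visits to each state (its \emph{local clock}). The
threshold moves with step sizes $h=o(g)$. Both sequences have to be square
summable but not summable. Hence, if they are powers of $n$, the critic must use
$g(n)=n^{-\alpha}$ with $1/2<\alpha<1$.

Under a threshold policy the stationary law is geometric, so an overloaded queue
spends most of its time near the threshold. However, the only state that is
visited under every threshold, and therefore the natural reference state, is the
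empty queue. This leads to our question: \emph{for which loads and thresholds
does the critic of SAL converge, and is there an offset that works for all of
them?}

In this paper, we answer both parts. With the empty queue as reference and load
$\rho>1$, stability is lost at thresholds of order $1/((1-\alpha)\log\rho)$. We
locate the boundary within a factor of eight (and one state), uniformly in all
parameters, and we determine its exact asymptotics as $\alpha\to1$. Beyond the
boundary, the value iterates grow like $\exp(cn^{1-\alpha})$ almost surely
(a.s.). The cause is delayed feedback. The frequently visited states react
quickly to the offset, whereas the offset learns of their reaction only through
a string of slowly updated states. It follows that the convergence theorem of
\cite{sal} needs a further hypothesis. We then show that the offset
$\frac12(V(0)+V(T))$ is always stable, and that neither a single reference state
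nor an unequal weighting of the two ends is.

Several earlier works study the stability of such critics. Abounadi, Bertsekas
and Borkar \cite{abb} prove convergence of asynchronous RVI Q-learning for a
class of offsets that includes all those considered here; see \cite{wys,yws} for
extensions. Their step-size conditions admit $1/n$ but exclude $n^{-\alpha}$ with
$\alpha<1$. Wan, Naik and Sutton \cite{wns} show divergence when the reference
state is transient. For differential Temporal Difference (TD) learning with a
global clock, Blaser, Wang and Zhang \cite{bwz} prove on-policy convergence,
using results of Bierkens and Ran \cite{br} on rank-one perturbations. Sakha,
Kamalapurkar and Meyn \cite{skm} show that the offset affects the stability of
relative TD learning with linear features, and that averaging over the stationary
law is safe. The closest work is that of Antrobius and Zhang \cite{az}. They
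construct an off-policy problem with 25 states for which differential TD with a
global clock has an unstable limiting Ordinary Differential Equation (ODE), and
they observe divergence in experiments. Like them, we use the rank-one
determinant identity and the Routh--Hurwitz test. Our divergence is on-policy,
occurs with local clocks, and needs only three states of a standard queue. It is
proved for the random iterates themselves, and it comes with a matching
convergence region and a remedy.

Section~\ref{sec:model} sets up the problem, and Section~\ref{sec:region}
describes the stability region. Section~\ref{sec:offset} presents the new offset,
whose cost is discussed in Section~\ref{sec:cost}. Sections~\ref{sec:ext}
and~\ref{sec:concl} contain extensions and conclusions. The longer proofs are in
the appendices.

\section{System Model \& Problem Formulation}\label{sec:model}
We take the model of \cite{sal}, with buffer size $N$, under a fixed integer
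threshold $1\le T\le N$. Let $0<p<1$, $q=1-p$ and $\rho=p/q$. On its recurrent
class $\{0,\dots,T\}$, the chain $X_n$ has transition matrix $P$ given by
\[
P_{i,i+1}=p\ \ (i<T),\qquad P_{i,i-1}=q\ \ (i>0),\qquad P_{00}=q,\qquad P_{TT}=p .
\]
It is reversible, with stationary law $\pi_i\propto\rho^i$. State $i$ yields a
reward $r_i$. In \cite{sal}, $r_i$ is a constant for $i<T$, which we take to be
positive, and $r_T=0$. We allow any non-constant vector $r$, so holding costs are
included.

An offset is a functional $F(V)=\sum_i\mu_iV(i)$, where $\mu$ is a probability
vector. SAL uses $F(V)=V(i^*)$ for a reference state $i^*$. Let $\eta(i,n)$ count
the visits to $i$ up to and including time $n$; the counts may start from
arbitrary non-negative integers. When $X_n=i$ and $X_{n+1}=j$, the critic sets
\begin{equation}\label{eq:critic}
V_{n+1}(i)=V_n(i)+g(\eta(i,n))\,\big[r_i+V_n(j)-V_n(i)-F(V_n)\big]
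\end{equation}
and leaves the other components unchanged.

\begin{assumption}\label{ass}
$g(n)>0$ and $g(n)\sim g_0n^{-\alpha}$ for some $g_0>0$ and $\alpha\in(1/2,1]$.
\end{assumption}

This assumption is in force throughout. The target of \eqref{eq:critic} is the
solution $V^*$ of $r+PV-V=F(V)\mathbf 1$, and $F(V^*)$ is the average reward. The
solution exists and is unique because $P-I-\mathbf 1\mu^\top$ is non-singular.
Indeed, if $Px-x=F(x)\mathbf 1$, then averaging over $\pi$ gives $F(x)=0$, so $x$
is constant and hence zero. We want to decide when $V_n\to V^*$. The answer is
expressed through
\[
\gamma=\rho^{1-\alpha},\qquad \Gamma=\gamma^T=(\pi_T/\pi_0)^{1-\alpha}.
\]

\section{Structure of the Stability Region}\label{sec:region}
\subsection{The Limiting ODE}
State $i$ is updated a fraction $\pi_i$ of the time, with a step close to
$\pi_i^{-\alpha}g(n)$. Its relative update rate, in the sense of asynchronous
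stochastic approximation \cite[Chapter~7]{borkar}, is therefore
$d_i=\pi_i^{1-\alpha}\propto\gamma^i$. Put $D=\operatorname{diag}(d_i)$ and
\[
Q=D(P-I),\qquad B=Q-d\mu^\top,\qquad
\lambda=\max\{\Re s: s\text{ is an eigenvalue of }B\}.
\]
The error $V_n-V^*$ follows the ODE $\dot x=Bx$. The analysis in \cite{sal} uses
this ODE with $D=I$, which is appropriate when $\alpha=1$. Note that $B$ is
non-singular, and that multiplying $d$ by a positive constant does not change the
sign of $\lambda$. Let $t_n=\sum_{m\le n}g(m)$.

\begin{proposition}\label{prop}
\begin{enumerate}
\item[(a)] If $\lambda<0$, then $V_n\to V^*$ a.s.\ for every $V_0$.
\item[(b)] If $\lambda>0$, $\alpha<1$ and $F(V)=V(0)$, then
$t_n^{-1}\log\|V_n\|\to\lambda$ a.s.\ for every $V_0$.
\item[(c)] If $\lambda>0$ and $g(n)<1/2$ for all $n$, then for any offset
$t_n^{-1}\log\|V_n\|\to\lambda$ a.s.\ for Lebesgue-almost every $V_0$.
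\end{enumerate}
Parts (a) and (c) hold for every finite irreducible chain.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:sa}.
\end{proof}

Part (b) says more than non-convergence to an unstable equilibrium (compare
\cite{pemantle}). It gives the growth rate, and it covers the initialization
$V_0=0$ used by SAL.

\subsection{Convergence and Divergence}
All our explicit convergence conditions come from the following lemma.

\begin{lemma}\label{lem}
Let $P$ be any irreducible birth--death chain on $\{0,\dots,T\}$, let $d$ be any
positive vector, and let $F(V)=(1-w)V(0)+wV(T)$ with $0\le w\le1$. Then
$\lambda<0$ whenever
\begin{equation}\label{eq:tv}
\max\{w,1-w\}\sum_{i<T}|d_{i+1}-d_i|\le(1-w)d_0+wd_T .
\end{equation}
\end{lemma}
\begin{proof}
Write $a_i=d_iP_{i,i+1}$ and $b_i=d_iP_{i,i-1}$, with $a_T=b_0=0$, and let
$m=\max\{w,1-w\}$. In the coordinates $\delta_i=x_{i+1}-x_i$ $(0\le i<T)$ and
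$z=F(x)/m$, the ODE $\dot x=Bx$ reads
\begin{align*}
\dot\delta_i&=a_{i+1}\delta_{i+1}-(a_i+b_{i+1})\delta_i+b_i\delta_{i-1}
-m(d_{i+1}-d_i)z,\\
\dot z&=\tfrac{1-w}{m}\,a_0\delta_0-\tfrac{w}{m}\,b_T\delta_{T-1}
-\big((1-w)d_0+wd_T\big)z .
\end{align*}
The diagonal entries of this system are negative. In the column of $\delta_i$,
the absolute values of the off-diagonal entries sum to at most $a_i+b_{i+1}$, so
this column is diagonally dominant. By \eqref{eq:tv}, so is the column of $z$.
Gershgorin's theorem shows that the only possible eigenvalue with $\Re s\ge0$ is
$s=0$. This is excluded because $B$ is non-singular.
\end{proof}

\begin{theorem}\label{thm:region}
Let $F(V)=V(0)$.
\begin{enumerate}
\item[(a)] If $\gamma^T\le2$, then $\lambda<0$ and $V_n\to V^*$ a.s.
\item[(b)] If $\gamma^{T-1}\ge256$, then $\lambda>0$, and for every $V_0$,
\[
\|V_n\|=\exp\Big\{\Big(\frac{\lambda g_0}{1-\alpha}+o(1)\Big)n^{1-\alpha}\Big\}
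\quad\text{a.s.}
\]
\end{enumerate}
\end{theorem}
\begin{proof}
For $w=0$, condition \eqref{eq:tv} is $|\gamma^T-1|\le1$, which gives $\lambda<0$
in (a). Appendix~\ref{app:div} shows that $\lambda>0$ in (b), where necessarily
$\alpha<1$. Proposition~\ref{prop} then gives the statements about $V_n$.
\end{proof}

Thus the critic converges for all $T$ if $\rho\le1$ or $\alpha=1$. Otherwise, put
$\ell=\log2/((1-\alpha)\log\rho)$. The critic converges for $T\le\ell$ and
diverges for $T\ge8\ell+1$. For example, with $\rho=2$ and $\alpha=0.6$, it
diverges for every $T\ge21$. For any $\alpha<1$, it diverges with $T=2$ once the
load is large enough.

The next result concerns the full two-timescale scheme. It does not depend on the
threshold update, and so it is unaffected by the correction to that update made
in \cite{salmut}.

\begin{corollary}\label{cor}
Run SAL with $i^*=0$ and any non-anticipating rule for moving the threshold. If
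$\gamma^{N-1}\ge256$, then a.s.\ either a suboptimal threshold is used infinitely
often or $\|V_n\|\to\infty$.
\end{corollary}
\begin{proof}
In the model of \cite{sal}, the average reward of threshold $T$ is proportional
to $1-(\sum_{l\le T}\rho^{-l})^{-1}$. Hence $N$ is the only optimal threshold.
Drive the queue by independent coin flips. For each $m$, consider a copy of the
algorithm that uses the same flips and freezes the threshold at $N$ from time $m$
on. It diverges a.s.\ by Theorem~\ref{thm:region}(b). On the event that SAL uses
threshold $N$ from time $m$ on, the two sequences of value iterates coincide. Now
take the union over $m$.
\end{proof}

\subsection{The Critical Constant}
For $K>1$, define the entire function
\begin{equation}\label{eq:WK}
W_K(z)=1+\int_0^{1-1/K}\frac{e^{-zt}}{(1-t)^2}\,dt .
\end{equation}
Let $K^*$ be the smallest $K$ for which $W_K$ has a purely imaginary zero.

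\begin{theorem}\label{thm:sharp}
The constant $K^*$ exists, and $K^*>2$. Let $F(V)=V(0)$. For every $\delta>0$
there are $\alpha_0<1$ and $T_0$ such that, for all $\alpha\in(\alpha_0,1)$,
$T\ge T_0$ and $p\in(0,1)$,
\[
\Gamma\le K^*-\delta\ \Longrightarrow\ V_n\to V^*\ \text{a.s.},\qquad
\Gamma\ge K^*+\delta\ \Longrightarrow\ \|V_n\|\to\infty\ \text{a.s.}
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

For a fixed $\rho>1$ and $\alpha\uparrow1$, the critical threshold is therefore
asymptotic to $\log K^*/((1-\alpha)\log\rho)$. Solving $W_K(i\omega)=0$
approximately gives $K^*\approx2.9$. This numerical value is not certified, and
no proof uses it.

\section{Structure-aware Offset}\label{sec:offset}
The reflection $i\mapsto T-i$ exchanges $p$ and $q$. By
Theorem~\ref{thm:region}, the reference state $T$ is therefore safe for
$\rho\ge1$, and it is unstable for $\rho<1$, $\alpha<1$ and large $T$. A learner
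does not know the load in advance. It does know that the stationary law is
monotone, so that one of the two ends is the most visited state. This knowledge
is enough. Replace \eqref{eq:critic} by
\begin{equation}\label{eq:mid}
V_{n+1}(i)=V_n(i)+g(\eta(i,n))
\Big[r_i+V_n(j)-V_n(i)-\frac{V_n(0)+V_n(T)}2\Big].
\end{equation}

\begin{theorem}\label{thm:mid}
The scheme \eqref{eq:mid} converges a.s.\ to $V^*$ for every $p$, $T$, $V_0$ and
$\alpha\in(1/2,1]$. The same holds for every irreducible birth--death chain on
$\{0,\dots,T\}$ with a monotone stationary law.
\end{theorem}
\begin{proof}
The vector $d$ is monotone. For $w=1/2$, condition \eqref{eq:tv} thus becomes
$|d_T-d_0|\le d_0+d_T$, which always holds. Apply Proposition~\ref{prop}(a).
\end{proof}

The following theorem shows that neither the second state nor the equal weights
can be dispensed with.

\begin{theorem}\label{thm:others}
\begin{enumerate}
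\item[(a)] For every $T\ge3$ and every $i^*\in\{0,\dots,T\}$, there are $p$ and
$\alpha\in(1/2,1)$ for which the offset $V(i^*)$ has $\lambda>0$.
\item[(b)] For every $w\in[0,1]$ other than $1/2$, there are $p$, $T$ and
$\alpha\in(1/2,1)$ for which the offset $(1-w)V(0)+wV(T)$ has $\lambda>0$.
\end{enumerate}
In both cases the iterates diverge in the sense of Proposition~\ref{prop}(c).
\end{theorem}
\begin{proof}
See Appendix~\ref{app:others}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:mid} also holds with the global step $g(n)$ in place of
$g(\eta(i,n))$. The proof of Proposition~\ref{prop}(a) then applies with
$d=\pi$, which is again monotone.
\end{remark}

\section{Computational and Storage Complexity}\label{sec:cost}
The scheme \eqref{eq:mid} reads one more table entry per step than the critic of
SAL. It keeps the $O(1)$ work per step and the $O(N)$ storage of \cite{sal}, and
by the remark above it can even drop the visit counters. Table~\ref{tab} compares
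the three offsets.

\begin{table}[ht]
\centering
\caption{Offsets for the threshold chain when $1/2<\alpha<1$.}\label{tab}
\medskip
\begin{tabular}{|l|c|l|}
\hline
Offset & Entries read & Loads stable for every $T$\\ \hline
$V(0)$ & 1 & exactly $\rho\le1$\\
$V(T)$ & 1 & exactly $\rho\ge1$\\
$\frac12(V(0)+V(T))$ & 2 & all $\rho$\\ \hline
\end{tabular}
\end{table}

\section{Possible Extensions}\label{sec:ext}
RVI Q-learning with one action per state is exactly \eqref{eq:critic}. The
divergence results therefore apply to it, and one may look for an analogue of
Theorem~\ref{thm:mid} with several actions.

Three matters are not settled here. First, for a fixed $\alpha$ we have not shown
that stability is lost only once between $\ell$ and $8\ell+1$. Second, if actions
are drawn from the sigmoid that \cite{sal} uses for the gradient, the stationary
law can have an interior mode, and Theorem~\ref{thm:mid} does not apply. Third,
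our convergence results concern a fixed threshold. They supply the fast-timescale
step of a two-timescale analysis, but they do not by themselves show that the
threshold converges to the optimum.

Our results are asymptotic, and we report no simulations. In the region of
Theorem~\ref{thm:region}(b) the empty queue is rare, so a short run need not
reveal the instability.

\section{Conclusions}\label{sec:concl}
With the empty queue as reference, the stability of the critic of SAL is governed
by $\rho^{(1-\alpha)T}$. For $\alpha<1$, the critic diverges a.s.\ on every
overloaded queue once the threshold is large, and the transition becomes sharp as
$\alpha\to1$. Averaging the values at the empty queue and at the threshold
removes the instability for all loads at no cost in complexity.

\appendix
\section{Proof of Proposition \ref{prop}}\label{app:sa}
\paragraph{Averaging over blocks.}
Let $U_n=(V_n-V^*,1)$ and $\xi_{ij}=r_i+V^*(j)-V^*(i)-F(V^*)$, so that
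$\sum_jP_{ij}\xi_{ij}=0$. A transition $i\to j$ with step $g$ multiplies $U_n$ by
$I+gC_{ij}$, where
\[
C_{ij}(x,u)=\big([x_j-x_i-F(x)+u\xi_{ij}]\,e_i,\ 0\big),\qquad
\sum_{i,j}d_iP_{ij}C_{ij}=B\oplus0=:\tilde B .
\]
Fix $\beta\in(1/2,\alpha)$. Let $n_0=1$, $n_{k+1}=n_k+\lceil n_k^\beta\rceil$ and
$\epsilon_k=t_{n_{k+1}}-t_{n_k}$. Then $\epsilon_k\sim g_0n_k^{\beta-\alpha}\to0$
and $\sum_k\epsilon_k=\infty$. By the law of the iterated logarithm for finite
chains, a.s.\ the number of transitions $i\to j$ up to time $n$ is
$n\pi_iP_{ij}+o(n^\beta)$. The block $[n_k,n_{k+1})$ thus contains
$(\pi_iP_{ij}+o(1))n_k^\beta$ of them, each with step
$(1+o(1))g_0(\pi_in_k)^{-\alpha}$. Expanding the product of the step matrices
over the block, we find that it equals
\begin{equation}\label{eq:block}
I+\epsilon_k(\tilde B+o(1)).
\end{equation}
Partial products within the block are $I+O(\epsilon_k)$. These error terms depend
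on the trajectory of the chain, but not on the iterates.

\paragraph{Part (a).}
Choose an inner product with $\langle x,Bx\rangle\le\frac\lambda2|x|^2$. By
\eqref{eq:block}, $x_k=V_{n_k}-V^*$ satisfies
$|x_{k+1}|\le(1+\lambda\epsilon_k/4)|x_k|+o(\epsilon_k)$ for large $k$. Hence
$x_k\to0$, and so $V_n\to V^*$.

\paragraph{A dichotomy for $\lambda>0$.}
We use a standard invariant cone argument. A \emph{solution} is a sequence
obtained by applying the step matrices to any vector from any time on. Write a
vector as $y+z$, where $y$ lies in the spectral subspace of $\tilde B$ for the
eigenvalues of real part $\lambda$, and $z$ lies in the complementary one. There
are $0<b<a<\lambda$ and inner products with
$\langle y,\tilde By\rangle\ge a|y|^2$ and $\langle z,\tilde Bz\rangle\le b|z|^2$.
At the times $n_k$, every solution satisfies
\begin{align*}
|y_{k+1}|&\ge(1+a\epsilon_k)|y_k|-o(\epsilon_k)(|y_k|+|z_k|),\\
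|z_{k+1}|&\le(1+b\epsilon_k)|z_k|+o(\epsilon_k)(|y_k|+|z_k|).
\end{align*}
For each $\zeta>0$, the cone $\{|y|\ge\zeta|z|,\ y\ne0\}$ is therefore invariant
from some block on. Inside it, $y_{k+1}=(I+\epsilon_k\tilde B)y_k+o(\epsilon_k)|y_k|$.
For every $\varepsilon>0$ there is an inner product with
$|\langle y,\tilde By\rangle-\lambda|y|^2|\le\varepsilon|y|^2$. So a solution $U$
that enters the cone after that block has $t_n^{-1}\log|U_n|\to\lambda$, and we
call it \emph{fast}. Any other solution has $|y_k|\le|z_k|$ for all large $k$,
and hence $\limsup t_n^{-1}\log|U_n|\le b$. We call it \emph{slow}. Linear
combinations of slow solutions are slow. Since partial products are
$I+O(\epsilon_k)$, we also obtain:
\begin{quote}
$(*)$ If a fixed vector has $y\ne0$, then a.s., for all large $n$, the solution
started from it at time $n$ is fast.
\end{quote}

\paragraph{Part (c).}
A step matrix has determinant at least $1-2g>0$ and preserves the last
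coordinate. Apply $(*)$ to a vector $(x,0)$ with $y\ne0$, and run the solution
backwards to time $0$. This shows that a.s.\ some initial vector $(x_0,0)$ is
fast. The initial values $V_0$ for which $U_n$ is slow thus lie in a proper
affine subspace. Fubini's theorem gives (c).

\paragraph{Part (b).}
We construct two short paths after which the iterates differ by a non-zero
multiple of $e_0$, and show that they cannot both lead to slow solutions.

\emph{Step 1: the vector $(e_0,0)$ has $y\ne0$.} Let $\phi$ be a left eigenvector
of $B=Q-de_0^\top$ whose eigenvalue $s$ has real part $\lambda$. If $\phi_0=0$,
then $s$ is an eigenvalue of $Q$ with row and column $0$ deleted. By Gershgorin's
theorem this forces $\Re s\le0$. So $\phi_0\ne0$, which proves the claim.

\emph{Step 2: reaching $(V(0),V(1))\ne0$.} Subtracting $r_0$ from all rewards and
values leaves \eqref{eq:critic} unchanged, so assume $r_0=0$. Suppose the chain
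is at $0$, late enough that all further steps are below $1$. Let $j$ be the least
index with $V(j)\ne0$ or $r_j\ne0$; it exists because $r$ is not constant.
Consider the straight trip from $0$ up to $j$ and back. If $V(j)=0$, the trip
makes $V(j)\ne0$ and leaves the lower values at zero. If $V(j)\ne0$ and $j\ge2$,
it sets $V(j-1)$ to $(1-g')gV(j)\ne0$, where $g,g'$ are the two steps used at
$j-1$, and it leaves the lower values at zero. So at most $T$ trips give
$(V(0),V(1))\ne0$. The loop $S=(0\to0)$ multiplies $V(0)$ by $1-g$ and preserves
this property. Padding with $S$, we reach it after exactly $T$ updates of state
$0$ and at most $2T^2$ transitions.

\emph{Step 3: exchanging two loops.} Suppose the chain is at $0$ with local clock
$m$, and $(V(0),V(1))=(u,v)\ne0$. The loop $E=(0\to1\to0)$ maps $V(0)$ to
$(1-2g)V(0)+gV(1)$, and its effect on $V(1)$ does not involve $V(0)$. The paths
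$SE$ and $ES$ thus end with the same clocks and the same values, except at state
$0$. There the values differ by
\[
g(m)g(m+1)\big[\delta_mu+(1-\delta_m)v\big],\qquad
\delta_m=\frac1{g(m+1)}-\frac1{g(m)} .
\]
For the paths $SSE$ and $SES$, the bracket becomes
$\delta_{m+1}(1-g(m))u+(1-\delta_{m+1})v$. These two linear forms are independent
for infinitely many $m$. If they were not, then for all large $m$,
\[
\delta_m(1-\delta_{m+1})=(1-g(m))\,\delta_{m+1}(1-\delta_m).
\]
If one such $\delta_m$ vanishes, then so do all later ones, and $g$ is eventually
constant. Otherwise $(1-\delta_m)/\delta_m$ is multiplied by $1-g(m)$ at each
step and tends to zero, so $\delta_m\to1$ and $g(m)\sim1/m$. Both cases
contradict Assumption~\ref{ass} with $\alpha<1$.

Combining Steps 2 and 3, a.s.\ there are infinitely many times $n$ at which the
history has two extensions with the following properties. They have the same
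length, at most $L=2T^2+4$. They end in the same state with the same clocks.
Their iterates differ by a non-zero multiple of $e_0$.

\emph{Step 4: conclusion.} Let $\mathcal F_n$ be the history up to time $n$, and
let $\mathcal E$ be the event that $(U_n)$ is slow. Let $\mathcal G_n$ be the
event that the solutions started from $(e_0,0)$ at all times $n'\ge n$ are fast.
By $(*)$ and Step 1, these events increase to an event of probability one.
L\'evy's zero--one law gives $\Prob(\mathcal E\cap\mathcal G_n\mid\mathcal F_n)\to1$
a.s.\ on $\mathcal E$. Conditioning further on an extension of length at most $L$
multiplies the probability of the complement by at most $\min\{p,q\}^{-L}$.

Suppose $\Prob(\mathcal E)>0$. Then we can find two extensions as above after
each of which $\mathcal E\cap\mathcal G_n$ has conditional probability above
$1/2$. Continue both with the same future trajectory, which gives them the same
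step matrices. With positive probability, both sequences of iterates are slow
while their difference is fast. This is impossible, so $\Prob(\mathcal E)=0$.
\qed

\section{Proof of Theorem \ref{thm:region}(b)}\label{app:div}
The hypothesis implies $T\ge2$, $\rho>1$ and $\alpha<1$. Number the states
downwards by $l=T-i$, and scale $d$ so that $d_l=\gamma^{-l}$. Put
$\theta=\gamma/\rho$.

\paragraph{A polynomial whose roots are eigenvalues.}
By reversibility, $(\theta^ly_l)_l$ is a left eigenvector of $B$ with eigenvalue
$s$ exactly when $y\neq0$ and
\[
\rho^{-l}\big((P-I)y\big)_l-I\{l=T\}\sum_j\rho^{-j}y_j=s\theta^ly_l,
\qquad 0\le l\le T .
\]
Let $H_l=\sum_{j\le l}\theta^jy_j$. Taking partial sums gives the equivalent
system
\[
q\rho^{-l}(y_{l+1}-y_l)=sH_l\quad(l<T),\qquad
\chi(s):=\sum_l\rho^{-l}y_l+sH_T=0 .
\]
With $y_0=1$, the first $T$ equations give
$y_l=1+\frac sq\sum_{m<l}\rho^mH_m$. So $\chi$ is a polynomial, and each of its
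roots is an eigenvalue of $B$. Define $u(0)=1$, $v(0)=0$ and, for $n\ge1$,
\[
u(n)=\frac1p\sum_{j=0}^{n-1}\rho^{-j},\qquad v(n)=\sum_{j=0}^{n-1}\theta^j .
\]
Substituting for $y_l$ and using $\theta/q=\gamma/p$, we get
\[
H_l=v(l+1)+\frac{\gamma s}p\sum_{m<l}\gamma^mv(l-m)H_m,\qquad
\chi(s)=p\,u(T+1)+s\sum_{l=0}^Tu(T-l)H_l .
\]
Write $\chi(s)=\sum_jc_js^j$. With all summation indices non-negative,
\begin{align*}
c_0&=p\,u(T+1),\qquad c_1=\sum_{a+m=T}u(a)v(m+1),\\
c_2&=\frac\gamma p\sum_{a+b+m=T}u(a)v(b)\gamma^mv(m+1),\\
c_3&=\frac{\gamma^2}{p^2}\sum_{a+b+c+m=T}u(a)v(b)v(c)\gamma^{c+2m}v(m+1).
\end{align*}
If all roots of $\chi$ have $\Re s\le0$, then $c_1c_2-c_0c_3\ge0$. This is the
second Routh--Hurwitz inequality \cite[Chapter~XV]{gantmacher} for the reversed
polynomial, extended to the closed half-plane by continuity. It therefore
suffices to prove $c_0c_3>c_1c_2$.

\paragraph{Bounds on the coefficients.}
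The generating functions of $u$ and $v$ are
\[
\hat u(y)=\frac{1+y^2/\rho}{(1-y)(1-y/\rho)},\qquad
\hat v(y)=\frac{y}{(1-y)(1-\theta y)} .
\]
Put $x=1/\gamma$. Then $\theta=x^t$ and $1/\rho=x^{t+1}$, where
$t=\alpha/(1-\alpha)>1$. Since $u$ is increasing and $v\le1/(1-\theta)$,
\begin{equation}\label{eq:c12}
c_1\le\frac{(T+1)u(T+1)}{1-\theta},\qquad
c_2\le\frac{\gamma^{T+1}}{p(1-\theta)}\,\hat u(x)\hat v(x).
\end{equation}
In $c_3$, we have $\gamma^{c+2m}=\gamma^{2T}x^{2a+2b+c}$ and
$(1-\theta)v(m+1)\ge1-x^{(m+1)/2}$. The last expression is non-positive for
$m=T-a-b-c<0$. We may thus extend the sum to all $a,b,c\ge0$, which gives
\begin{equation}\label{eq:c3}
c_3\ge\frac{\gamma^{2T+2}}{p^2(1-\theta)}
\Big[\hat u(x^2)\hat v(x^2)\hat v(x)
-x^{(T+1)/2}\hat u(x^{3/2})\hat v(x^{3/2})\hat v(x^{1/2})\Big].
\end{equation}
We now use $t>1$ and the inequality $(1-x^a)/(1-x^b)\le a/b$ for $a\ge b>0$:
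\begin{gather*}
\frac{\hat v(x^{3/2})}{\hat v(x^2)}\le\frac43\cdot\frac65\,x^{-1/2},\qquad
\frac{\hat v(x^{1/2})}{\hat v(x)}\le2\cdot\frac43\,x^{-1/2},\\
\frac{\hat u(x^{3/2})}{\hat u(x^2)}\le\frac43\cdot\frac87\,
\big(1+x^5(1-x)\big)\le1.63 .
\end{gather*}
The product of these three bounds is below $7/x$. With $G=\gamma^{T-1}$, the
bracket in \eqref{eq:c3} is therefore at least
$\hat u(x^2)\hat v(x^2)\hat v(x)(1-7/\sqrt G)$. In the same way,
\[
\frac{\hat u(x)}{\hat u(x^2)}\le2\cdot\frac43\,\big(1+x^4(1-x^2)\big)
\le\frac{248}{81},\qquad
(1-\theta)\hat v(x^2)\ge\frac{x^2}{6(1-x)} .
\]
Finally, $(T+1)(1-x)\le\log G+2$ and $6\cdot248/81<19$. Combining these estimates
with \eqref{eq:c12} and \eqref{eq:c3},
\begin{equation}\label{eq:ratio}
\frac{c_0c_3}{c_1c_2}\ge
\frac{\gamma^{T+1}}{T+1}\,\frac{\hat u(x^2)}{\hat u(x)}\,(1-\theta)\hat v(x^2)
\Big(1-\frac7{\sqrt G}\Big)\ge\frac{G-7\sqrt G}{19(\log G+2)} .
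\end{equation}
The right side is increasing for $G\ge256$. At $G=256$ its numerator is $144$ and
its denominator is below $143.4$. Hence $c_0c_3>c_1c_2$ and $\lambda>0$. \qed

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}
Scale $d$ so that $d_i=\gamma^i$. Let $Y_t$ be the continuous-time chain with
generator $Q$ and initial law $\mu$, and put $k(t)=\E\,d_{Y_t}$. For $\Re s\ge0$
and $s\ne0$, the matrix $s-Q$ is invertible and
$\det(s-B)=\det(s-Q)\,(1+\mu^\top(s-Q)^{-1}d)$. The last term is the Laplace
transform of $k$. Multiplying by $s$ and integrating by parts, we see that the
eigenvalues of $B$ in $\Re s\ge0$ are exactly the zeros there of
\begin{equation}\label{eq:W}
W(s)=s+k(0)+\int_0^\infty e^{-st}k'(t)\,dt .
\end{equation}
This includes the point $s=0$, since $W(0)=k(\infty)>0$ and $B$ is non-singular.

\begin{lemma}\label{lem:fluid}
Let $F(V)=V(0)$. Suppose that $\alpha\uparrow1$, $T\to\infty$ and
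$\Gamma\to K\in(1,\infty)$, with $p$ allowed to vary. Put
$\varepsilon=(\gamma-1)(p-q/\gamma)$. Then $\varepsilon\to0$, and
$W(\varepsilon z)-\varepsilon z\to W_K(z)$ uniformly on $\Re z\ge0$.
\end{lemma}
\begin{proof}
We have $\gamma\to1$, $\log\gamma=(1-\alpha)\log\rho$ and
$p-q=\tanh(\frac12\log\rho)$. Hence $\gamma-1=o(p-q)$, and so
$(\gamma-1)^2=o(\varepsilon)$.

Let $Z_t=d_{Y_{t/\varepsilon}}$ and $\tau=1-1/K$. The drift of $Z$ is exactly
$Z^2$ at the interior states, and at least $Z^2$ at state $0$. Until $Y$ reaches
$T$, we can thus write
\[
Z_t=1+\int_0^tZ_u^2\,du+M_t+R_t .
\]
Here $M$ is a martingale whose quadratic variation has rate
$O((\gamma-1)^2/\varepsilon)\to0$. The process $R$ is non-decreasing and grows
only while $Z=1$. At such times $R_t\le|M_t|$, so always
$R_t\le\sup_{u\le t}|M_u|$. The inequalities of Doob and Gronwall give
$Z_t\to1/(1-t)$ in probability for each $t<\tau$.

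Put $m(t)=\frac d{dt}\E Z_t=\sum_{i<T}(d_{i+1}-d_i)\frac d{dt}\Prob(Y_{t/\varepsilon}>i)$.
Every term is non-negative, because a birth--death chain started at its lowest
state is stochastically increasing in time. Fix $t\in(0,\tau)$. Take a smooth
$\varphi$ such that $0\le\varphi'\le1$, $\varphi'(1/(1-t))=1$, and $\varphi'$ has
compact support in $(1,K)$. Then
\[
m(t)\ge\tfrac d{dt}\E\varphi(Z_t)=\E\big[Z_t^2\varphi'(Z_t)\big]+o(1)\to(1-t)^{-2}.
\]
Let $m_\infty(t)=(1-t)^{-2}I\{t<\tau\}$. Dominated convergence gives
$\int(m_\infty-m)^+\to0$. Also $\int m\le\Gamma-1\to K-1=\int m_\infty$. Hence
$m\to m_\infty$ in $L^1(0,\infty)$. The lemma follows, because
$W(\varepsilon z)-\varepsilon z=1+\int_0^\infty e^{-zt}m(t)\,dt$.
\end{proof}

On $\Re z\ge0$ we have $|1+\varepsilon z|\ge1$ and, by integration by parts,
$|W_K(z)-1|\le2K^2/|z|$. So the zeros of $W(\varepsilon z)$ in this half-plane
stay bounded. Along a sequence as in Lemma~\ref{lem:fluid}, uniform convergence
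and Hurwitz's theorem now give:
\begin{quote}
$(**)$ If $W_K$ has no zero with $\Re z\ge0$, then eventually $\lambda<0$. If it
has a zero with $\Re z>0$, then eventually $\lambda>0$.
\end{quote}

\begin{lemma}\label{lem:cross}
$K^*$ exists and $2<K^*\le256$. For $K<K^*$, $W_K$ has no zero with $\Re z\ge0$.
For every $K>K^*$, it has a zero with $\Re z>0$.
\end{lemma}
\begin{proof}
We first show that zeros can cross the imaginary axis only from left to right.
Let $\tau=1-1/K$ and $J(z)=\int_0^\tau e^{-zt}(1-t)^{-1}dt$. Integration by parts
and differentiation give
\[
W_K=Ke^{-z\tau}+zJ,\qquad \partial_zW_K=1+J-W_K,\qquad \partial_KW_K=e^{-z\tau}.
\]
Let $z=i\omega$ be a zero. Then $\omega\ne0$, since $W_K(0)=K$. At this zero,
$\partial_zW_K/\partial_KW_K=e^{z\tau}-K/z$, which has real part $\cos\omega\tau$.

To find the sign of $\cos\omega\tau$, put $\psi(u)=1/(u+1/K)$. Multiply the two
expressions for $W_K$ by $e^{z\tau}$ and substitute $u=\tau-t$:
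\[
e^{i\omega\tau}+\int_0^\tau e^{i\omega u}\psi(u)^2\,du=0,\qquad
K+i\omega\int_0^\tau e^{i\omega u}\psi(u)\,du=0 .
\]
The imaginary part of the second equation gives
$\int_0^\tau\psi(u)\cos\omega u\,du=0$. The real part of the first then gives
\[
-\cos\omega\tau=\int_0^\tau\Psi(u)\cos\omega u\,du,\qquad \Psi=\psi(\psi-1).
\]
On $[0,\tau]$, the function $\Psi$ is decreasing and strictly convex, and
$\Psi(\tau)=0$. As in P\'olya's criterion for characteristic functions, two
integrations by parts show that
\[
\omega^2\int_0^\tau\Psi(u)\cos\omega u\,du
=-\Psi'(\tau)(1-\cos\omega\tau)+\int_0^\tau\Psi''(u)(1-\cos\omega u)\,du>0 .
\]
Thus $\cos\omega\tau<0$. The zero is therefore simple, and its velocity
$dz/dK=-\partial_KW_K/\partial_zW_K$ has positive real part.

All zeros with $\Re z\ge0$ satisfy $|z|\le2K^2$. Hence the number of zeros with
$\Re z>0$ is non-decreasing in $K$, and it increases just after each $K$ at which
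there is an imaginary zero. For $K\le2$ there is no zero with $\Re z\ge0$,
because $|W_K(z)-1|<K-1$ there unless $z=0$. For $K>256$, take $p=2/3$,
$\gamma=K^{1/T}$ and $T\to\infty$. Theorem~\ref{thm:region}(b) and $(**)$ show
that $W_K$ has a zero with $\Re z\ge0$. These facts prove the lemma.
\end{proof}

By Proposition~\ref{prop}, it remains to show that $\lambda<0$ and $\lambda>0$ in
the two respective cases of the theorem. Suppose this fails along a sequence with
$\alpha\uparrow1$, $T\to\infty$ and $|\Gamma-K^*|\ge\delta$. By
Theorem~\ref{thm:region}, we must have $2\le\Gamma\le256^2$ once $T\ge2$. Pass to
a subsequence with $\Gamma\to K\ne K^*$. Then Lemma~\ref{lem:cross} and $(**)$
give a contradiction. \qed

\section{Proof of Theorem \ref{thm:others}}\label{app:others}
(a) Since $T\ge3$, after reflecting if necessary we have $T'=T-i^*\ge2$. Fix
$\gamma=256$, scale $d$ so that $d_T=1$, and let $q\downarrow0$. The exponent
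$\alpha=1-\log\gamma/\log\rho$ lies in $(1/2,1)$ for small $q$. The matrix $B$
tends to a block triangular matrix $B_0$. Its diagonal block on
$\{i^*,\dots,T\}$ is the limit of the matrix for threshold $T'$ and reference
state $0$.

For that smaller problem, the coefficients of $\chi$ in Appendix~\ref{app:div}
converge, $c_0,\dots,c_3$ have positive limits, and \eqref{eq:ratio} persists in
the limit. The limiting polynomial thus has a root with positive real part. This
root is a limit of eigenvalues, so it is an eigenvalue of the block and hence of
$B_0$. By continuity of the spectrum, $\lambda>0$ for small $q$.

(b) By reflection we may assume $w<1/2$. The case $w=0$ is
Theorem~\ref{thm:region}(b), so let $w>0$. Take $p=2/3$, $\gamma=K^{1/T}$ and
$T\to\infty$. In \eqref{eq:W} we have $k=(1-w)k_0+wk_T$, where the subscript is
the initial state of $Y$. Lemma~\ref{lem:fluid} applies to $k_0$, and at $z=0$ it
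gives $k_0(\infty)\to K$. By stochastic monotonicity, $k_T$ decreases from $K$ to
$k_T(\infty)=k_0(\infty)$, so $\int|k_T'|\to0$. Therefore
\[
W(\varepsilon z)\to wK+(1-w)W_K(z)
\]
locally uniformly on $\Re z>0$.

There we also have $W_K=Ke^{-z\tau}+zJ$ with $|J|\le\log K$. As $K\to\infty$, the
limit above, divided by $K$, thus tends locally uniformly to $w+(1-w)e^{-z}$.
This function vanishes at $z=\log\frac{1-w}w+i\pi$, which has positive real part.
Applying Hurwitz's theorem twice, we obtain $\lambda>0$ for a large $K$ and all
sufficiently large $T$. \qed

\end{document}
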